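# Lattice Codes with Side Information: A Short Proof of Asymptotic Optimality from the Second Moment Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantization of a Gaussian source under mean squared error, when jointly Gaussian side information, scaled to be the conditional mean of the source, is known only to the decoder. The main result of Servetto (2006) is that a class of lattice-based quantizers comes arbitrarily close to Wyner's bound at high rate and high correlation. We give a short, self-contained proof, taking first the rate large, then the dimension large, and then the correlation close to one. The code consists of a lattice and an integer multiple of it, with no dither. We bound its high-correlation distortion, for every lattice, in terms of the normalized second moment alone. No channel coding theorem is needed, because we control the size of decoding errors and never estimate their probability. We also show that the scaling rule and the fixed-dimension limit in Servetto's derivation cannot be retained.

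## I. Introduction

### A. Coding of Highly Correlated Measurements

Neighboring sensors in a dense network record nearly the same value. A receiver that holds one reading needs only a small correction to obtain the next, but the sensor that must supply the correction does not know what the receiver holds. This led Servetto [1] to study quantization with side information as the correlation tends to one. Our subject is the optimality theorem of that paper. We do not revisit its network application.

### B. Rate Distortion with Side Information

*1) Problem Statement:* Let $\mathbf X,\mathbf Y\in\mathbb R^n$ consist of $n$ independent copies of a zero-mean Gaussian pair $(X,Y)$ with correlation coefficient $\rho$, $0<|\rho|<1$. The variance $\sigma_X^2$ is fixed. An encoder describes $\mathbf X$ by one of at most $e^{nR}$ indices, and a decoder forms $\hat{\mathbf X}$ from the index and $\mathbf Y$. The distortion is $\bar d=\frac1n\mathsf E\|\mathbf X-\hat{\mathbf X}\|^2$. Its infimum over all codes and block lengths is Wyner's bound [2], [3]:

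$$
D(R)=\sigma^2e^{-2R},\qquad \sigma^2\triangleq\sigma_X^2(1-\rho^2). \tag{1}
$$

*2) Lattice Codes:* In the codes of [1], the encoder rounds $\mathbf X$ to a fine lattice and sends the coset of the result modulo a similar sublattice. The decoder outputs the member of that coset nearest to $\mathbf Y$. A larger class, also defined in [1], allows any fixed-rate quantizer in place of the fine lattice. The main theorem of [1], stated in its abstract and at the end of its Section III-C, says that the larger class contains codes with $\bar d/D(R)$ arbitrarily close to one at high rate and correlation. We prove this already for the smaller class.

### C. Related Work

*1) Codes and Quantizers:* Nested lattices were proposed for this problem by Zamir and Shamai [4]. Zamir, Shamai and Erez [5] reach (1) at every rate by adding a dither and linear estimation. Codes formed from a lattice and an integer multiple of it go back to Conway and Sloane [6]. Liu, Cheng, Liveris and Xiong [7] split the distortion into a quantization term and a decoding term, and find that in fixed dimension the gap to (1) grows with the rate. Ling, Gao and Belfiore [8] stress that the decoding term differs from an error probability, and bound it through the theta series.

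*2) Existence of Good Lattices:* The standard optimality proof asks for a fine lattice that is a good quantizer and a sublattice that is a good channel code. Erez, Litsyn and Zamir [9] showed that one lattice can have both properties. The simplest self-contained treatment of nested pairs that we know is that of Ordentlich and Erez [10] (see their Remark 3 for the present problem). They build a random ensemble of nested pairs, prove each kind of goodness for it, and analyze the mixture of dither and noise seen by the decoder. For a single random lattice, Ordentlich [11] bounds the second moment and the Gaussian error probability using only Siegel's mean value formula and Jensen's inequality. Our Appendix adapts his idea for the second moment, replacing Siegel's formula by an elementary average over layered lattices, as in Davenport and Rogers [12].

*3) Voronoi Cells and Gaussian Vectors:* Zamir and Feder [13] showed that the uniform law on the cell of a good lattice quantizer is close to a Gaussian in divergence per dimension. Talagrand's inequality [14] turns such closeness into a coupling. Lemma 2 below is this special case of his inequality. We include its short proof, which is Talagrand's argument written with Knothe's triangular map [15].

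### D. Main Contributions and Organization of the Paper

- *A bound valid for every lattice* (Theorem 1). For an integer nesting ratio $k\ge3$ and a suitable scale, the high-correlation loss is bounded by an explicit function of $k$ and the normalized second moment. The key step is one inner-product inequality (Lemma 1), which turns the coupling into a bound on decoding errors. We know of no earlier use of the coupling for this purpose.
- *A short proof of asymptotic optimality* (Theorem 2), for large rate, dimension large given the rate, and correlation close to one given both. It dispenses with goodness for channel coding, the simultaneous selection of two lattice properties, nested ensembles, dither, and the analysis of mixture noise. Unlike [5] and [10], it does not cover low rates or give a small block error probability.
- *A correction* (Proposition 1). The derivation in [1] lets the lattice scale become large compared with $\sigma$, and asserts a finite high-rate limit for $\bar d/D(R)$ in fixed dimension. That intermediate assertion is false. This is why our scale and order of limits differ from those of [1].

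Section II defines the codes and bounds their error pointwise. Section III proves the two theorems and the correction, and Section IV concludes. The Appendix proves the classical fact that good lattice quantizers exist.

## II. Design of the Codes

### A. Definitions

We write $\nu$ for volume, $\varphi_n$ for the standard Gaussian density on $\mathbb R^n$, and $\Phi$ for the standard Gaussian distribution function. For a full-rank lattice $\Lambda\subset\mathbb R^n$, let $Q_\Lambda$ be the nearest neighbor map. The Voronoi cell of the origin is the symmetric convex polytope

$$
V=\{\mathbf x:\ \mathbf x\cdot\lambda\le\tfrac12\|\lambda\|^2\ \text{ for all }\lambda\in\Lambda\}. \tag{2}
$$

The normalized second moment is $G(\Lambda)=\frac1n\,\nu(V)^{-1-2/n}\int_V\|\mathbf x\|^2\,d\mathbf x$, which does not depend on scale. In Sections II and III we normalize $\Lambda$ so that $\nu(V)=(2\pi e)^{n/2}$. For $\mathbf U$ uniform on $V$, we then have

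$$
\tfrac1n\mathsf E\|\mathbf U\|^2=\Gamma\triangleq2\pi e\,G(\Lambda). \tag{3}
$$

As in [1, Fig. 4], the conditional law of the source is centered at the side information: $\mathsf E[X\mid Y]=Y$. The decoder can always arrange this by multiplying $Y$ by a constant. Hence

$$
\mathbf Y-\mathbf X=\sigma\mathbf Z,\qquad \mathbf Z\sim N(0,I_n).
$$

A quantizer in [1] is a triple $(\Lambda,\kappa,s)$, where $\kappa$ is a similarity with $\kappa(\Lambda)\subseteq\Lambda$ and $s>0$. Its fine lattice is $s\Lambda$ and its coarse lattice is $s\kappa(\Lambda)$. For an integer $k\ge3$, we choose

$$
\kappa(\mathbf x)=k\mathbf x,\qquad s=\frac{\sigma}{k-2}. \tag{4}
$$

### B. Encoding/Decoding Algorithms

The encoder and decoder are those of [1]:

$$
f(\mathbf X)=Q_{s\Lambda}\big(\mathbf X-Q_{ks\Lambda}(\mathbf X)\big)\bmod ks\Lambda,
\qquad
\hat{\mathbf X}=Q_{ks\Lambda+f(\mathbf X)}(\mathbf Y). \tag{5}
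$$

Apart from ties, which have probability zero, $f(\mathbf X)$ is the coset of $Q_{s\Lambda}(\mathbf X)$.

### C. Rate Computation

There are $|\Lambda/k\Lambda|=k^n$ cosets, so a fixed-length index has rate $\ln k$. At this rate Wyner's bound is $D(\ln k)=\sigma^2/k^2$.

### D. Distortion Computation

Let $\mathbf W=\mathbf X-Q_{s\Lambda}(\mathbf X)$ be the rounding error. The decoder stays in the transmitted coset, so $\hat{\mathbf X}=Q_{s\Lambda}(\mathbf X)+ks\lambda$ for a random $\lambda\in\Lambda$. Thus $\mathbf X-\hat{\mathbf X}=\mathbf W-ks\lambda$, and the triangle inequality in $L^2$ gives

$$
\sqrt{\bar d}\le\sqrt\alpha+\sqrt\beta,\qquad
\alpha\triangleq\tfrac1n\mathsf E\|\mathbf W\|^2,\quad
\beta\triangleq\tfrac1n\mathsf E\|ks\lambda\|^2. \tag{6}
$$

The decoding error $ks\lambda$ can be large only if $\mathbf Z$ is far from $V$.

**Lemma 1.** *For every $\mathbf u\in V$, we have $\|ks\lambda\|\le2k\sigma\|\mathbf Z-\mathbf u\|$.*

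*Proof.* We have

$$
\begin{aligned}
ks\|\lambda\|^2
&\overset{(a)}{=}(\hat{\mathbf X}-\mathbf Y)\cdot\lambda+\mathbf W\cdot\lambda+\sigma\,\mathbf u\cdot\lambda+\sigma(\mathbf Z-\mathbf u)\cdot\lambda\\
&\overset{(b)}{\le}\tfrac12(ks+s+\sigma)\|\lambda\|^2+\sigma\|\mathbf Z-\mathbf u\|\,\|\lambda\|\\
&\overset{(c)}{=}\big(ks-\tfrac s2\big)\|\lambda\|^2+\sigma\|\mathbf Z-\mathbf u\|\,\|\lambda\|,
\end{aligned}
$$

where:

- (a) uses $ks\lambda=(\hat{\mathbf X}-\mathbf Y)+(\mathbf Y-\mathbf X)+\mathbf W$;
- (b) applies (2) to $\hat{\mathbf X}-\mathbf Y\in ksV$, to $\mathbf W\in sV$ and to $\mathbf u\in V$, and the Cauchy–Schwarz inequality to the last term;
- (c) uses $\sigma=(k-2)s$.

Hence $s\|\lambda\|\le2\sigma\|\mathbf Z-\mathbf u\|$. ∎

## III. Asymptotics of the Codes

### A. Modeling Assumptions and Performance Metric

Following [1], we measure performance by the ratio $\bar d/D(R)$ as $|\rho|\to1$. The lattice $\Lambda$ and the integer $k$ stay fixed in this limit, while $s\to0$ according to (4).

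### B. Asymptotics of the Average Error

*1) The Rounding Term:* Put $\tau=s/\sigma_X$. The vector $\mathbf W/s$ has density

$$
q_\tau(\mathbf x)=\sum_{\mu\in\Lambda}\tau^n\varphi_n\big(\tau(\mathbf x+\mu)\big),\qquad\mathbf x\in V.
$$

Now $\nu(V)q_\tau(\mathbf x)$ is a Riemann sum for $\int\varphi_n=1$, over the cells $\tau(V+\mu)$. By dominated convergence,

$$
\sup_{\mathbf x\in V}\big|\nu(V)q_\tau(\mathbf x)-1\big|
\le\int\sup_{\|\mathbf w\|\le\tau\operatorname{diam}V}\big|\varphi_n(\mathbf z+\mathbf w)-\varphi_n(\mathbf z)\big|\,d\mathbf z\ \longrightarrow\ 0 \tag{7}
$$

as $\tau\to0$. Together with (3), this gives

$$
\lim_{|\rho|\to1}\alpha/s^2=\Gamma. \tag{8}
$$

*2) The Decoding Term:* To use Lemma 1, we need a point of $V$ near $\mathbf Z$.

**Lemma 2** (a case of Talagrand's inequality [14]). *There is a function $\mathbf U$ of $\mathbf Z$, uniformly distributed on $V$, such that $\mathsf E\|\mathbf Z-\mathbf U\|^2\le n(\Gamma-1)$.*

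*Proof.* Let $p_i(\cdot\mid u_1,\dots,u_{i-1})$ be the successive conditional densities of the uniform law on the interior of $V$. Each is proportional to the volume of a slice of $V$ (for $i=n$, it is constant on an interval). By convexity, each is positive and continuous on a bounded open interval, and zero elsewhere.

Define $U_1,\dots,U_n$ in turn. Let $F_i$ be the distribution function of $p_i(\cdot\mid U_1,\dots,U_{i-1})$, and set

$$
T_i=F_i^{-1}\circ\Phi,\qquad U_i=T_i(Z_i).
$$

Then $\mathbf U$ is uniform on $V$. The function $T_i$ is determined by $Z_1,\dots,Z_{i-1}$, and it is bounded and continuously differentiable, with $T_i'>0$. Differentiating $F_i\circ T_i=\Phi$ gives $p_i(U_i\mid U_1,\dots,U_{i-1})\,T_i'(Z_i)=\varphi_1(Z_i)$. The product of the $p_i$ is $1/\nu(V)$, so

$$
\prod_{i=1}^nT_i'(Z_i)=\nu(V)\varphi_n(\mathbf Z)=e^{(n-\|\mathbf Z\|^2)/2}. \tag{9}
$$

Therefore

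$$
\mathsf E[\mathbf Z\cdot\mathbf U]
\overset{(a)}{=}\mathsf E\sum_{i=1}^nT_i'(Z_i)
\overset{(b)}{\ge}\mathsf E\Big[n+\tfrac12\big(n-\|\mathbf Z\|^2\big)\Big]=n,
$$

where:

- (a) is integration by parts in $Z_i$ with the earlier coordinates fixed, and the boundary terms vanish because $T_i$ is bounded;
- (b) uses $t\ge1+\ln t$ in each term, and then (9).

By (3), $\mathsf E\|\mathbf Z-\mathbf U\|^2\le n+n\Gamma-2n$. ∎

In particular $\Gamma\ge1$. Lemma 1 holds pointwise, so we may take $\mathbf u=\mathbf U$ in it. For every $\rho$, this gives

$$
\beta\le4k^2\sigma^2(\Gamma-1). \tag{10}
$$

*3) Comparison with Wyner's Bound:* Substituting (8) and (10) into (6), and dividing by $\sqrt{D(\ln k)}=\sigma/k$, proves the following.

**Theorem 1.** *For every lattice $\Lambda$, normalized as in Section II-A, and every integer $k\ge3$, the quantizer (4)–(5) has rate $\ln k$ and satisfies*

$$
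\limsup_{|\rho|\to1}\frac{\bar d}{D(\ln k)}
\le\left(\frac{k}{k-2}\sqrt\Gamma+2k^2\sqrt{\Gamma-1}\right)^2,
\qquad\Gamma=2\pi e\,G(\Lambda). \tag{11}
$$

There are lattices $\Lambda_n\subset\mathbb R^n$ with $\Gamma_n\triangleq2\pi e\,G(\Lambda_n)\to1$. This classical fact [13] is proved in the Appendix, and any such sequence yields the main theorem.

**Theorem 2.** *For every $\epsilon>0$ there is an $R_0$ with the following property. For every $R\ge R_0$ and every $n\ge n_0(\epsilon,R)$, there is a $\rho_0<1$ such that the quantizer (4)–(5), with $\Lambda=\Lambda_n$ and $k=\lfloor e^R\rfloor$, has rate at most $R$ and*

$$
\bar d\le(1+\epsilon)\,D(R)\qquad\text{whenever }\rho_0<|\rho|<1.
$$

*Proof.* Choose $R_0\ge\ln3$ so that $\big(\frac{k+1}{k-2}\big)^2<1+\epsilon$ for all $k\ge\lfloor e^{R_0}\rfloor$, and fix $R\ge R_0$. Since $D(\ln k)\le\big(\frac{k+1}{k}\big)^2D(R)$, Theorem 1 gives

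$$
\limsup_{|\rho|\to1}\frac{\bar d}{D(R)}
\le\left(\frac{k+1}{k-2}\sqrt{\Gamma_n}+2k(k+1)\sqrt{\Gamma_n-1}\right)^2.
$$

As $\Gamma_n\to1$, the right side is strictly below $1+\epsilon$ for all large $n$. ∎

### C. On the Scale and the Order of Limits

This subsection is not needed for Theorems 1 and 2. In [1, eq. (4)], the scale obeys $s\to0$ and $s/\sigma\to\infty$. It is then asserted that, in fixed dimension and at high rate, a suitable non-lattice fine quantizer gives $\bar d/D(R)\to2\pi e\,G_n$, where $G_n$ is the optimal quantization coefficient in dimension $n$. The next statement rules this out.

**Proposition 1.** *Fix $\Lambda$. Let $L$ be the image of $b\Lambda$ under an orthogonal map, and let $C\subset\mathbb R^n$ have $e^{nR}$ points. Suppose that an arbitrary encoder selects $\mathbf c\in C$, and that $\hat{\mathbf X}=Q_{L+\mathbf c}(\mathbf Y)$. Put $t=b/\sigma$. If $b/\sigma_X$ is below a positive constant depending only on $\Lambda$, then*

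$$
\frac{\bar d}{D(R)}\ge\max\Big\{\frac{t^2}{32n},\ e^{2R}\psi(t)\Big\},
\qquad\psi(t)\triangleq\tfrac1n\mathsf E\big[\operatorname{dist}(\mathbf Z,tV)^2\big].
$$

*Proof.* By orthogonal invariance we may take $L=b\Lambda$. The vector $\hat{\mathbf X}/b$ lies in the periodic set $C/b+\Lambda$. The points of $V$ within distance $e^{-R}/4$ of this set have volume at most $e^{nR}(e^{-R}/2)^n\le\frac12$. By (7) and $\nu(V)>1$, the density of $\mathbf X/b$ modulo $\Lambda$ is at most $1$ when $b/\sigma_X$ is small. So $\|\mathbf X-\hat{\mathbf X}\|\ge be^{-R}/4$ with probability at least $\frac12$, which gives the first bound.

For the second, $\mathbf Y-\hat{\mathbf X}\in bV$ implies $\|\mathbf X-\hat{\mathbf X}\|\ge\sigma\operatorname{dist}(\mathbf Z,tV)$. ∎

Under the scaling rule of [1] we have $t\to\infty$, so the ratio diverges for every choice of fine quantizer. Moreover, $\psi$ is positive and nonincreasing. For any $T>0$, the ratio is therefore at least $\min\{T^2/(32n),\,e^{2R}\psi(T)\}$, whatever $t$ is. So for fixed $\Lambda$ it also diverges as $R\to\infty$, uniformly over the scales covered by the proposition.

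The difficulty in [1] arises at step (d) of its Section III-B, which moves the side information to the origin. That step needs the code to be invariant under translation by fine codewords. The invariance is lost once the fine quantizer is no longer a lattice.

### D. Some Remarks

*1) On Decoding Errors:* Theorem 1 does not conceal a channel coding theorem. Replace $\Lambda$ by the orthogonal sum of $m$ copies of itself. The decoder then acts independently on $m$ sub-blocks and errs on each with the same positive probability, so its block error probability tends to one as $m\to\infty$. Yet $\Gamma$, and with it the bound (11), is unchanged.

*2) On the Side Information:* The proof uses no independence between $\mathbf X$ and $\mathbf Z$. It therefore also applies to unscaled side information, with $\sigma$ in (4) replaced by the standard deviation $\sigma'$ of $Y-X$, provided $\sigma'/\sigma\to1$. This covers $Y$ equal to $X$ plus independent noise, where $\sigma'^2=\sigma^2/\rho^2$. It also covers equal variances with $\rho\to1$, where $\sigma'^2=2\sigma^2/(1+\rho)$.

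*3) On High Correlation:* The limit $|\rho|\to1$ enters only through (8). If the codebook is translated by an independent vector uniform on $sV$, then $\mathbf W$ is exactly uniform on $sV$. Some fixed translate therefore has $\alpha\le s^2\Gamma$. Lemma 1 is unaffected by translation, so at each $\rho$ a suitably translated codebook obeys the bound in (11) without the limit.

## IV. Conclusions

Any sequence of lattices with $G(\Lambda_n)\to1/(2\pi e)$, nested with integer multiples of itself, approaches Wyner's bound in the sense of Theorem 2. A small second moment forces the Voronoi cell to lie close to a Gaussian vector in mean square, and the inequalities defining the cell then force decoding errors to be small. The poor performance reported in [1] for similar lattices comes from the scaling rule used there. With the scale (4), the original class of codes needs no enlargement.

## Appendix: Existence of Good Lattice Quantizers

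**Lemma 3.** *Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. For every $n\ge2$ there is a lattice $\Lambda_n\subset\mathbb R^n$ with*

$$
G(\Lambda_n)\le\Big(1+\frac1n\Big)\frac{n^{4/n}}{n\,\omega_n^{2/n}}.
$$

Stirling's formula gives $n\omega_n^{2/n}\to2\pi e$. Since $\Gamma_n\ge1$, it follows that $\Gamma_n\to1$. The proof combines ideas from [11] and [12].

*Proof.* Let $B$ be the closed ball of volume $v=n^2$ centered at the origin, and let $r$ be its radius. Put $M=2r$ and $h=M^{1-n}$. Since $M^n\ge v>1$, we have $h\le M$. For $\mathbf a$ uniform on $[0,M)^{n-1}$, consider the lattice

$$
\Lambda=\{(M\mathbf m+j\mathbf a,\ jh):\ \mathbf m\in\mathbb Z^{n-1},\ j\in\mathbb Z\}.
$$

Its cell $V$ has volume $1$. Rounding the last coordinate, and then the others, shows that every point of space is within $r\sqrt n$ of $\Lambda$. So $\|\mathbf x\|^2\le nr^2$ on $V$.

Let $\ell(\mathbf x)=\nu(B\cap(B+\mathbf x))$. This is a nonincreasing function of $\|\mathbf x\|$ that vanishes for $\|\mathbf x\|\ge M$, with $\ell(\mathbf 0)=v$ and $\int\ell=v^2$. We have

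$$
\mathsf E\sum_{\lambda\in\Lambda}\ell(\lambda)
\overset{(a)}{=}v+\sum_{j\ne0}h\int_{\mathbb R^{n-1}}\ell(\mathbf w,jh)\,d\mathbf w
\overset{(b)}{\le}v+v^2,
$$

where:

- (a) holds because only the origin contributes in the layer $j=0$, while for $j\neq0$ the vector $j\mathbf a$ is uniform modulo $M\mathbb Z^{n-1}$, with density $M^{1-n}=h$;
- (b) uses monotonicity to bound the $j$th term by the integral of $\ell$ over the slab of thickness $h$ that adjoins layer $j$ on the side of the origin, and these slabs tile $\mathbb R^n$.

Fix an $\mathbf a$ for which $\sum_\lambda\ell(\lambda)\le v+v^2$. Let $c(\mathbf x)$ count the balls $B+\lambda$ that contain $\mathbf x$. By periodicity,

$$
\int_Vc=v,\qquad\int_Vc^2=\int_Bc=\sum_\lambda\ell(\lambda),\qquad\text{so}\quad\int_V(c-v)^2\le v.
$$

A point of $V\setminus B$ is farther than $r$ from every lattice point, so $c=0$ there. Hence $\nu(V\setminus B)\le1/v$, and

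$$
nG(\Lambda)=\int_V\|\mathbf x\|^2\,d\mathbf x\le r^2+\frac{nr^2}{v}=\Big(1+\frac1n\Big)r^2.
$$

Finally, $r^2=(n^2/\omega_n)^{2/n}$. ∎
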